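# The Price of Fixed Tours in Federated Learning with Mobile Transporters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the FedEx framework of Bian, Shen and Xu, $K$ mobile transporters of equal speed carry models between a server and $N$ clients. Each transporter repeats one tour, and the tours are chosen to minimize the mean-square delay that appears in the convergence bound. We determine how much this delay can be reduced, in the worst case over client layouts, when the transporters may follow arbitrary trajectories. For $\log_2N\le K\le N^{1/3}$, the largest possible reduction of the root-mean-square delay is a factor $\Theta(\log N/\log\log N)$ in the plane and $\Theta(\log N)$ on general road networks. For each fixed $K\ge2$ it is $\Theta(N^{1/(2K)})$ in both settings. The planar upper bound rests on a Szemerédi–Trotter estimate for the nearly straight pieces of a trajectory. The two logarithmic bounds also hold for the mean delay. On the layouts that attain them, FedEx itself trains faster by at least the same order than on any fixed tours, in the worst case over smooth losses with bounded exact gradients, for a tuned constant learning rate and a small target error.

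## I. Introduction

Federated learning (FL) trains a common model on data that stays with the clients. Methods such as FedAvg [3] save communication by taking many local steps between exchanges, but they still need a link to the server. Bian, Shen and Xu [1], [2] removed this need with FedEx, in which transporters such as drones deliver the global model and collect the local updates.

In FedEx, transporter $k$ is given $R_k$ clients and repeats a tour with round-trip time (RTT) $\Delta_k$. The routes enter the asynchronous convergence bound of [1] only through the sum of weighted squares (SWS), $\sum_kR_k\Delta_k^2$, which controls the mean-square delay of the updates. The route design in [1] therefore minimizes SWS.

The learning rule does not require repeated tours. A transporter could visit a crowded site on every trip and add a different lightly populated site each time. This raises the question of how much is lost by fixing the tours, even when they are chosen optimally.

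The closest earlier work concerns patrolling. For the *maximum* idle time, cyclic patrols are within a factor two of optimal [4], and a recent preprint shows that they are optimal [5]. For sites of unequal urgency, grouping them by visit frequency gives logarithmic approximations [6]–[8]. Our $O(\log N)$ bound for road networks uses that familiar idea. The age of information under mobile collection is studied in [9], [10]. To our knowledge, the loss from fixed tours for mean or mean-square delay has not been determined.

The difficulty is that one trajectory can serve many frequency classes at once, while fixed tours must divide the fleet among them. We show how far planar geometry limits this sharing. Our contributions are as follows.

- For $K\ge\log_2N$, every planar schedule can be replaced by fixed tours at a loss of $O(\log N/\log\log N)$ in mean and root-mean-square delay. This is the main technical result.
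- For $K\le N^{1/3}$, we construct planar layouts that force this loss and road networks that force a loss of $\Omega(\log N)$. They adapt the online Steiner tree instances of Alon and Azar [11] and of Imase and Waxman [12].
- For fixed $K$, the worst loss is $\Theta(N^{1/(2K)})$ in root-mean-square delay if $K\ge2$, and $\Theta(N^{1/K})$ in mean delay if $K\ge3$.
- The gains in mean delay on our layouts carry over to the worst-case training time of FedEx, for exact gradients, a tuned constant learning rate and a small target error.

## II. Problem Formulation

A *layout* places a server, indexed $0$, and $N$ clients either in the Euclidean plane or at vertices of a *road network*, which is a finite connected graph with positive edge lengths. Clients may share a location, and each has distance $D_{0i}>0$ from the server. Transporters have speed at most one.

Throughout, $p\in\{1,2\}$, and $c,C$ are positive absolute constants that may change between lines. We write
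$$[u]_p=\Big(\frac1N\sum_{i=1}^Nu_i^p\Big)^{1/p},\qquad \lambda_N=\frac{\log N}{\log\log N}\quad(N\ge16).$$

### A. Route Plans

A *route plan* partitions the clients into $K$ possibly empty sets of sizes $R_k$. Transporter $k$ repeats a tour through the server and its clients with period $\Delta_k$. It may wait at the server, so both FedEx-Sync and FedEx-Async of [1] are covered. The cost of the plan is
$$V_p=\Big(\frac1N\sum_kR_k\Delta_k^p\Big)^{1/p}.$$
Thus $NV_2^2$ is SWS. Let $V_p^-\le V_p$ be the same expression with $R_k$ replaced by $\max\{R_k-1,0\}$.

### B. Arbitrary Schedules

A *schedule* consists of $K$ trajectories with an arbitrary common period. The *idle time* of client $i$ at time $t$ is the time since a transporter was last at its location. Its *staleness* $a_i(t)$ is the larger of its idle time and $D_{0i}$.

The newest gradient of client $i$ held by the server is at least $a_i(t)$ old, even if transporters relay data to each other. Hence $a_i(t)$ is a lower bound on the upload delay that [1] bounds by $2\Delta_k$. With $t$ uniform over a period, define
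$$A_i=\mathbb E_t\,a_i(t),\qquad S_p=\Big(\frac1N\sum_i\mathbb E_t\,a_i(t)^p\Big)^{1/p}\ge[A]_p .$$
We consider only schedules that visit every client. The *price of fixed tours* is
$$\Gamma_p(N,K)=\sup_{\text{layouts}}\frac{\min_{\text{plans}}V_p}{\inf_{\text{schedules}}S_p}.$$
We write $\Gamma_p^{\rm plane}$ or $\Gamma_p^{\rm road}$ according to the class of layouts.

**Remark 1.** Periodicity loses nothing. Take any trajectories starting at the server, and a large horizon $H$ at which the time-averaged cost is near its lower limit, assumed finite. In the plane, project the trajectories onto the convex hull of the layout. Append a phase of bounded length that visits all clients and returns to the server, and repeat. Every idle interval in $[0,H]$ has length $O(H^{1/(p+1)})$, so the splice adds $O(H^{p/(p+1)})=o(H)$ to the integrated cost.

## III. FedEx Without Fixed Tours

Our constructions need no relaying. A *sortie* is a closed walk from the server with a list of clients to serve. A schedule made of sorties, with all transporters at the server at time $0$, is *$P$-regular* if for every client $i$:

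- consecutive services of $i$ are at most $P_i$ apart;
- every sortie that serves $i$ lasts at most $P_i$.

Such a schedule has $S_p\le[P]_p$. A route plan with integer RTTs is regular, with $P_i$ equal to the RTT of the tour containing $i$.

FedEx runs unchanged on a regular schedule whose departures, services and returns occur at integer times. All devices start from $x^0$.

- In slot $t$, client $i$ takes the local step $-\eta g_i^t$, where $g_i^t$ is a stochastic gradient of $f_i$ at its local model $x_i^t$.
- A departing transporter copies the global model $x^t$.
- At a service, the client hands over the sum of its steps since its last service and restarts from the carried model.
- On the transporter's return, the server adds $1/N$ times the collected steps to the global model.

## IV. Convergence Analysis

This section relates the route costs to training time.

### A. Assumptions

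We use the assumptions of [1]. Each $f_i$ is $L$-smooth. Given the past, the gradients $g_i^t$ are independent and unbiased, with variance at most $\sigma^2$ and second moment at most $G^2$. The objective $f=\frac1N\sum_if_i$ satisfies $f(x^0)-\inf f\le F_0$.

The *training time* $T_\epsilon$ of a schedule is the least $T$ for which some $\eta\in(0,1/L]$ guarantees $\frac1T\sum_{t<T}\|\nabla f(x^t)\|^2\le\epsilon^2$ on all such problems with exact gradients.

### B. Convergence Bound

The first bound follows from the virtual sequence argument of [1].

**Theorem 1.** *On a $P$-regular schedule with integer event times, FedEx with $0<\eta\le1/L$ satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac{4F_0}{\eta T}+58\eta^2L^2G^2[P]_1^2+\frac{2L\eta\sigma^2}N .$$
*In particular, $T_\epsilon\le\lceil88LF_0G[P]_1/\epsilon^3\rceil$ for small $\epsilon$.*

*Proof.* Let $v^t=x^0-\frac\eta N\sum_i\sum_{s<t}g_i^s$ and $\|Z\|_*=(\mathbb E\|Z\|^2)^{1/2}$. At most $2P_i$ gradients of client $i$ are undelivered at any time, so $\|v^t-x^t\|_*\le2\eta G[P]_1$.

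The model $x_i^t$ is at most $P_i$ local steps from some $x^s$ with $t-2P_i\le s\le t$. Passing through $v^s$ and $x^s$ gives $\|v^t-x_i^t\|_*\le\eta G(3P_i+2[P]_1)$. Hence $e^t=\frac1N\sum_i\nabla f_i(x_i^t)-\nabla f(v^t)$ satisfies $\|e^t\|_*\le5\eta LG[P]_1$.

Smoothness and $\eta\le1/L$ give
$$\mathbb Ef(v^{t+1})\le\mathbb Ef(v^t)-\frac\eta2\|\nabla f(v^t)\|_*^2+\frac\eta2\|e^t\|_*^2+\frac{L\eta^2\sigma^2}{2N}.$$
Sum over $t$ and use $\|\nabla f(x^t)\|^2\le2\|\nabla f(v^t)\|^2+2L^2\|v^t-x^t\|^2$. For the last claim take $\eta=\epsilon/(11LG[P]_1)$. ∎

### C. A Lower Bound on Route Plans

**Theorem 2.** *Fix $L,F_0,G>0$ and a route plan with integer event times and RTTs $\Delta_k\ge2$. For all sufficiently small $\epsilon$,*
$$T_\epsilon\ge\frac{LF_0G\,V_1^-}{512\,\epsilon^3}.$$

*Proof.* Put $U=\frac1N\sum_k\lfloor R_k/2\rfloor(\Delta_k-1)\ge V_1^-/4$. We may assume $U>0$. We use two problems on $\mathbb R$ with $x^0=0$.

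*The learning rate must be small.* Let $\rho=G/(4L)$ and $\beta=\eta LGU/16$. Let $f'=\beta$ on $[-\rho,\infty)$. To the left of $-\rho$, let $f'$ fall to zero at rate $L/2$ and then stay zero. Define $\psi$ by
$$\psi'(x)=G/4+(L/2)\max\{-\rho,\min\{x,\rho\}\}\in[G/8,3G/8].$$
Pair the clients within each route. Give each pair the losses $f+\psi$ and $f-\psi$, and give unpaired clients $f$. Let $\Pi$ be a common multiple of the RTTs. Choose $\eta_0\le1/L$ so small that $3\eta_0G\Pi\le\rho/4$ and the assumptions hold for all $\eta\le\eta_0$.

Let $\eta\le\eta_0$. The members of a pair start each round from the same model. While both stay in $[-\rho,\rho]$, the iterate for $f-\psi$ exceeds the other by at least $\eta Gs/4$ after $s$ steps. Their gradients then sum to at most $2\beta-\eta LGs/8$.

For $n\ge1$, route $k$ delivers $\Pi/\Delta_k$ complete rounds during $(n\Pi,(n+1)\Pi]$. If all these rounds stay in $[-\rho,\rho]$, the delivered gradients sum to at most
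$$N\Pi(\beta-\eta LGU/16)=0,$$
and so $x^{(n+1)\Pi}\ge x^{n\Pi}$.

All global models in this interval, and all local iterates of these rounds, are within $3\eta G\Pi\le\rho/4$ of $x^{n\Pi}$. Therefore $x^{n\Pi}\ge-\rho/2$ for all $n$, by induction: a value at least $-\rho/4$ falls by at most $\rho/4$, and a value in $[-\rho/2,-\rho/4)$ does not fall. It follows that $f'(x^t)=\beta$ for every $t$.

For $\eta_0<\eta\le1/L$, multiply the problem built for $\eta_0$ by $\eta_0/\eta$. The iterates are unchanged, and the gradient stays above a positive constant independent of $\eta$. For small $\epsilon$, accuracy $\epsilon$ therefore requires $\eta\le16\epsilon/(LGU)$.

*A small learning rate is slow.* Give all clients one loss whose derivative is $-2\epsilon$ up to $F_0/(4\epsilon)$ and then rises to zero at rate $L$. This problem is admissible for small $\epsilon$. Since $x^t\le2\epsilon\eta t$, accuracy $\epsilon$ requires $\eta T>F_0/(8\epsilon^2)$. Combining the two requirements proves the claim. ∎

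## V. From Schedules to Route Plans

Fix a schedule, and take all probabilities over a uniform time $t$. Let $\mathcal N_\tau=\{i:A_i\le\tau\}$. Let $M(\tau)$ be the length of a shortest connected network containing $\mathcal N_\tau$ and the server.

### A. One Frequency Class

**Lemma 1.** *In every layout:*

*(a) for $0<r\le2A_i$, client $i$ is visited during $[t-r,t]$ with probability at least $r/(4A_i)$;*

*(b) $M(\tau)\le6K\tau$.*

*Proof.* (a) The probability of no visit is $\sum(\ell-r)_+$ divided by the period, where $\ell$ ranges over the lengths of the idle intervals. So the probability of a visit is concave in $r$. By Markov's inequality it is at least $1/2$ at $r=2A_i$.

(b) Let $Z$ be the set of clients of $\mathcal N_\tau$ visited during $[t-2\tau,t]$. They are within $\tau$ of the server, so $Z\cup\{0\}$ has a spanning tree of length at most $3K\tau$.

The length of a minimum spanning tree (MST) is $\int_0^\infty(\chi(u)-1)\,du$, where $\chi(u)$ counts the components formed by joining points at distance at most $u$. By (a), each such component of $\mathcal N_\tau\cup\{0\}$ that misses the server meets $Z$ with probability at least $1/2$. Deleting points cannot merge components. Hence $\mathbb E\,\mathrm{MST}(Z\cup\{0\})\ge\frac12\mathrm{MST}(\mathcal N_\tau\cup\{0\})$. ∎

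On a road network, part (b) can be tight up to a constant at $\Omega(\log N)$ dyadic values of $\tau$ simultaneously. We now show that this is impossible in the plane.

### B. Nearly Straight Traffic

Fix a power of two $b\ge128$. An *$r$-piece* is the part of one trajectory traversed during $[t-r,t]$. It is *flat* if it lies within $2b^{-4}r$ of a line, and *bent* otherwise. The next lemma is an elementary form of the principle that a curve of finite length is flat at most scales [13].

**Lemma 2.** *For each transporter in the plane,*
$$\sum_{r\in2^{\mathbb Z}}\Pr(\text{its $r$-piece is bent})\le4b^8\log_2b .$$

*Proof.* Let $\gamma$ be the trajectory and $e(r)=\mathbb E\|\gamma(t)-\gamma(t-r)\|^2/r^2\in[0,1]$. Cut $[t-r,t]$ into $m=b^4$ equal intervals. Let $v_1,\dots,v_m$ be their average velocities, let $\bar v$ be the mean of these, and put $\xi^2=\frac1m\sum_l\|v_l-\bar v\|^2$.

At each division point, $\gamma$ is within $r\xi$ of its chord. Every other point is within $r/m$ of a division point. So a bent piece has $\xi>b^{-4}$.

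By stationarity, $\mathbb E\xi^2=e(r/b^4)-e(r)$. The sum of these differences over dyadic $r$ telescopes to at most $4\log_2b$. Markov's inequality finishes the proof. ∎

For a finite set $Y$ in a square, let $\operatorname{st}(Y)$ be the length of a shortest connected network containing $Y$ and a fixed corner. This function is monotone and subadditive. In the unit square, $\operatorname{st}(Y)\le C\sqrt{|Y|}$, as one sees by joining the points to a comb with $\lceil\sqrt{|Y|}\rceil$ teeth.

The key lemma says that flat traffic pays for all frequency classes together, with no logarithmic loss.

**Lemma 3.** *Let $X$ be a set of points in the unit square with pairwise distances at least $1/b$. Consider subsets $Z\subseteq X$, each within $2b^{-4}$ of some line, with weights $\nu(Z)\ge0$ of total $W$. Put $\pi(x)=\sum_{Z\ni x}\nu(Z)$. Then*
$$\int_0^\infty\operatorname{st}(\{x:\pi(x)\ge s\})\,ds\le CW,$$
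*where $C$ does not depend on $b$.*

*Proof. Step 1: bundles.* Write the line of each $Z$ as $y=\alpha x+\beta$ with $|\alpha|\le1$, exchanging the axes if necessary. The points of $Z$ have vertical distance less than $3b^{-4}$ from it.

Divide the $(\alpha,\beta)$-plane into cells of side $b^{-2}$. A *bundle* consists of all sets with the same choice of axes and the same cell. Colour the bundles with eight colours, according to the axes and the parities of the cell indices. Lines from distinct bundles of one colour satisfy
$$\max\{|\alpha-\alpha'|,|\beta-\beta'|\}\ge b^{-2}.\tag{1}$$
All points covered by one bundle are within vertical distance $3b^{-2}$ of one line. Since $|X|\le Cb^2$, their set has $\operatorname{st}\le C$.

*Step 2: incidences.* We claim that for $Y\subseteq X$ and sets $Z_1,\dots,Z_m$ from distinct bundles,
$$\sum_l|Z_l\cap Y|\le C_0\big(m^{2/3}|Y|^{2/3}+m+|Y|\big),\tag{2}$$
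with an absolute constant $C_0\ge1$. We follow Székely's proof of the Szemerédi–Trotter theorem [14].

It suffices to treat one colour. Two points of one $Z_l$ have abscissae differing by at least $1/(2b)-3b^{-4}>1/(3b)$. Perturb the points within the square into general position, keeping these gaps above $1/(3b)$ and the vertical distances below $3b^{-4}$. Join the points of each $Z_l\cap Y$ from left to right by segments.

Two of these paths can meet only at abscissae in $[0,1]$ where their lines differ by less than $6b^{-4}$. If $|\alpha-\alpha'|<b^{-2}/2$, then (1) shows that there are no such abscissae. Otherwise they form an interval of length at most $24b^{-2}<1/(3b)$. So the two paths share no edge, and each has at most two edges over this interval.

We have drawn a simple graph with $|Y|$ vertices, $E\ge\sum_l|Z_l\cap Y|-m$ edges and at most $2m^2$ crossings. The crossing lemma [15] states that if $E\ge4|Y|$, there are at least $E^3/(64|Y|^2)$ crossings. This proves (2).

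*Step 3: one threshold.* Let $w_B$ be the total weight of bundle $B$, and put $n(u)=\#\{B:w_B>u\}$. Then $\int_0^\infty n(u)\,du=W$. Set $\theta=1/(2C_0)$.

Fix $s>0$. Let $Y$ consist of the points with $\pi(x)\ge s$ that are covered by no bundle of weight above $\theta s$. By Step 1,
$$\operatorname{st}(\{\pi\ge s\})\le Cn(\theta s)+C\sqrt{|Y|}.\tag{3}$$
Put $I_B=\max_{Z\in B}|Z\cap Y|$ and $h(s)=\frac1s\int_0^sn(u)^{2/3}du$. By (2),
$$s|Y|\le\sum_{w_B\le\theta s}w_BI_B=\int_0^{\theta s}\sum_{u<w_B\le\theta s}I_B\,du\le C_0\big(s\,h(s)|Y|^{2/3}+W\big)+\frac{s|Y|}2 .$$
Consequently,
$$\sqrt{|Y|}\le Ch(s)^{3/2}+C\sqrt{W/s}.\tag{4}$$

*Step 4: all thresholds.* Only $s\le W$ contributes to the integral. We have $\int_0^\infty n(\theta s)\,ds=W/\theta$ and $\int_0^W\sqrt{W/s}\,ds=2W$. Hardy's inequality with exponent $3/2$, applied to $n^{2/3}$, gives
$$\int_0^\infty h(s)^{3/2}ds\le3^{3/2}\int_0^\infty n(u)\,du=3^{3/2}W .$$
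Substituting (4) into (3) and integrating proves the lemma. ∎

### C. All Frequency Classes in the Plane

**Lemma 4.** *Every planar schedule with $N\ge16$ satisfies*
$$\int_0^\infty\frac{M(\tau)}{\tau^2}\,d\tau\le CK\lambda_N .$$

*Proof.* The integral equals $\int_0^\infty M(1/s)\,ds$. We build a network for each $s$ from one hierarchy of squares.

*The hierarchy.* Put the server at the origin. For each $\ell\in2^{\mathbb Z}$, cut $[-4\ell,4\ell)^2\setminus[-2\ell,2\ell)^2$ into 48 half-open *root squares* of side $\ell$. A client in such a square has $2\ell\le D_{0i}\le6\ell$, and so $A_i\ge2\ell$.

Let $\kappa(Q)$ be the expected number of transporters within $\ell$ of the root square $Q$. Such a transporter has distance between $\ell$ and $7\ell$ from the origin, which allows at most three values of $\ell$. Hence
$$\sum_Q\kappa(Q)\le144K.\tag{5}$$

Subdivide each root square recursively into $b^2$ children, down to depth $d=\lceil\log_bN\rceil$. The *leader* of a nonempty square is its client with the smallest $A_i$, with ties broken by index. If a square contains a member of $\mathcal N_{1/s}$, its leader is also a member. The following parts therefore connect $\mathcal N_{1/s}$ to the server.

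1. In each root square that meets $\mathcal N_{1/s}$, join its leader to the server, and join every client to the leader of its depth-$d$ square.
2. In each square of depth less than $d$, connect a corner to those leaders of its children that belong to $\mathcal N_{1/s}$.

*Cost of the first part.* A root square $Q$ contributes at most $6\ell+\sqrt2N\ell b^{-d}\le8\ell$, and only for $s\le1/A_i$, where $i$ is its leader. Lemma 1(a) with $r=\ell$ gives $\ell/A_i\le4\kappa(Q)$. By (5), the integrated cost is at most $CK$.

*Cost of the second part.* Fix a square $Q'$ of side $r$. Let $\mu(Q')$ be the expected number of $r$-pieces that meet it, and let $\mu_{\rm bent}(Q')$ count only the bent ones. Split its children into four classes by the parities of their indices. The leaders of one class form a set $X$ with pairwise distances at least $r/b$.

For nonempty $Z\subseteq X$, let $\nu(Z)$ be $1/r$ times the expected number of flat $r$-pieces that meet $X$ exactly in $Z$. These weights total at most $\mu(Q')/r$. Since $r\le A_i$, Lemma 1(a) gives
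$$\frac1{4A_i}\le\pi(i)+\frac{\mu_{\rm bent}(Q')}r\qquad(i\in X).$$
Thus $X\cap\mathcal N_{1/s}\subseteq\{\pi\ge s/8\}$ whenever $s\ge8\mu_{\rm bent}(Q')/r$. For these $s$ we use Lemma 3, scaled by $r$. For smaller $s$ we use $\operatorname{st}(X)\le Cbr$. The integrated cost in $Q'$ is therefore at most
$$C\mu(Q')+Cb\,\mu_{\rm bent}(Q').$$

All squares of side $r$ in the hierarchy are distinct cells of one grid, and an $r$-piece meets at most nine of them. If it meets one inside the root square $Q$, its transporter is within $\ell$ of $Q$ at time $t$. So the squares of one depth inside $Q$ have $\sum\mu(Q')\le9\kappa(Q)$. By (5), the $\mu$ terms total at most $CKd$. By Lemma 2, the bent terms total at most $CKb^9\log_2b$. We obtain
$$\int_0^\infty M(1/s)\,ds\le CK\Big(\frac{\log N}{\log b}+b^{10}\Big).$$
Take $b$ to be the least power of two that is at least $\max\{128,(\log N)^{1/11}\}$. ∎

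### D. Client Assignment and Route Design

**Theorem 3.** *Fix a layout and a schedule.*

*(a) If $N\ge16$ and $K\ge\log_2N$, there is a route plan in which every client $i$ has RTT at most $C\Lambda\max\{A_i,[A]_1\}$. Here $\Lambda=\lambda_N$ in the plane and $\Lambda=\log N$ on a road network. This plan has $V_p\le C\Lambda S_p$ for both values of $p$.*

*(b) For all $N,K,p$, there is a route plan with $V_p\le24KN^{1/(pK)}S_p$.*

*Proof.* (a) Let $J=\lceil\frac14\log_2N\rceil\le K/2$ and $\tau_j=16^j[A]_1$ for $1\le j\le J$. Assign client $i$ to the first class $j$ with $A_i\le\tau_j$. One exists because $A_i\le N[A]_1$, and it satisfies $\tau_j\le16\max\{A_i,[A]_1\}$.

We have $\sum_jM(\tau_j)/\tau_j\le C_1K\Lambda$ for an absolute constant $C_1$. On a road network this follows from Lemma 1(b). In the plane it follows from Lemma 4, because
$$\frac{M(\tau_j)}{\tau_j}\le2\int_{\tau_j}^{2\tau_j}\frac{M(\tau)}{\tau^2}\,d\tau .$$

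Give class $j$ exactly $\lceil M(\tau_j)/(2C_1\Lambda\tau_j)\rceil$ transporters. This uses at most $J+K/2\le K$ of them. Double the network of $\mathcal N_{\tau_j}$ to get a closed walk, and cut it into equal arcs, one per transporter. Assign each client of the class to an arc containing it. Join the first and last clients of each arc to the server. Each resulting tour has length at most $(4C_1\Lambda+2)\tau_j$.

The bound on $V_p$ follows from $[A]_1\le[A]_p\le S_p$.

(b) Put $g=N^{1/(pK)}$ and use the thresholds $\tau_j=g^j[A]_p$ for $1\le j\le K$. They cover all clients because $A_i\le N^{1/p}[A]_p$. Give each class one transporter. By Lemma 1(b), client $i$ has RTT at most $12Kg\max\{A_i,[A]_p\}$. ∎

**Remark 2.** The Min-Max objective of FedEx-Sync behaves differently. Lemma 1(b) with $\tau=\max_iA_i$, followed by the same splitting, gives $K$ tours of length at most $14\max_iA_i$. Fixed tours lose only a constant factor for that objective.

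## VI. Layouts That Attain the Bounds

### A. Placing the Clients

A *ladder* of height $J\ge2$ and ratio $g\ge2$ consists of sets of sites $X_0,\dots,X_{J-1}$, with sizes $n_j$, and numbers $s_j>0$ such that:

- **(L1)** the sites of $X_j$ and the server are pairwise at distance at least $s_j$;
- **(L2)** some regular schedule for $K$ transporters has parameter $16g^j$ at every site of $X_j$, for all $j$;
- **(L3)** $Ng^{-pj}\ge16\max\{n_j,K\}$.

Place $\lfloor Ng^{-pj}/(2n_j)\rfloor$ clients at each site of $X_j$, and call them the level-$j$ clients. Their number $N_j$ satisfies
$$4K\le Ng^{-pj}/4\le N_j\le Ng^{-pj}/2 .$$
This uses at most $N$ clients. Put the rest at one site of $X_0$.

**Lemma 5.** *The schedule in (L2) has $[P]_p\le16J^{1/p}$. For any route plan, let $\tau_j$ be a median RTT of the level-$j$ clients. Then*
$$(V_p^-)^p\ge\frac1{16}\sum_j\Big(\frac{\tau_j}{g^j}\Big)^p,\qquad\sum_{k:\Delta_k\le\tau_j}\Delta_k\ge\frac{n_js_j}2.\tag{6}$$

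*Proof.* The upper bound on $N_j$ gives $[P]_p^p\le16^p(1+J/2)\le16^pJ$.

Discard one client from each nonempty route. At least $N_j/2-K\ge N_j/4$ of the remaining level-$j$ clients have RTT at least $\tau_j$. This gives the first inequality in (6).

At least half of the sites of $X_j$ lie on tours with RTT at most $\tau_j$. By (L1), a tour through $m$ of them has length at least $ms_j$. This gives the second. ∎

### B. Large Fleets

**Theorem 4.** *Let $N$ be sufficiently large, $K\le N^{1/3}$ and $p\in\{1,2\}$. There is a planar layout with a $P$-regular schedule on which every route plan has $V_p^-\ge c\lambda_N[P]_p$. There is a road network with the same property for $\log N$ in place of $\lambda_N$. Consequently, for $\log_2N\le K\le N^{1/3}$,*
$$\Gamma_p^{\rm plane}(N,K)=\Theta\Big(\frac{\log N}{\log\log N}\Big),\qquad\Gamma_p^{\rm road}(N,K)=\Theta(\log N).$$

*Proof.* We build ladders with $g=2$ and $n_js_j\ge K2^{j-1}$. In both, each transporter has one sortie for every word $\omega\in\{1,2\}^J$. It cycles through the words in counting order, with the first letter changing fastest. Each prefix of length $j$ then recurs every $2^j$ sorties.

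*The plane.* Let $q=J+1$. For a word $\omega$ of length $j$, put $y_\omega=\sum_{l\le j}\omega_lq^{-l}<1$. The server is at the origin, and
$$X_j=\Big\{\tfrac1K\big(mq^{-j},\,k-1+y_\omega\big):1\le m\le Kq^j,\ 1\le k\le K,\ \omega\in\{1,2\}^j\Big\}.$$
These are $n_j=K^2(2q)^j$ distinct nonzero points of a lattice with spacing $s_j=q^{-j}/K$. So (L1) holds and $n_js_j=K2^j$.

On sortie $\omega$, transporter $k$ flies up to height $(k-1+y_\omega)/K$, crosses the unit square, and returns along axis-parallel segments. This takes at most 4 time units. During the crossing, for each $j<J$, it makes a vertical excursion to every site in its row for the length-$j$ prefix of $\omega$. That row has $Kq^j$ sites and lies at most $2q^{-j}/(JK)$ below the crossing. The excursions thus cost at most $4/J$ per level.

Pad every sortie to duration 8. Services of a site of $X_j$ are then at most $8(2^j+1)\le16\cdot2^j$ apart, which is (L2). Condition (L3) holds if $16(8J+8)^J\le N^{1/3}$. We can therefore take $J\ge c\lambda_N$.

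*The road network.* Start with $K$ unit edges at the server, and let $X_0$ be their other endpoints. At stage $j=1,\dots,J-1$, replace every edge by two parallel paths, each made of two edges of half the length. Label the two new midpoints 1 and 2. Let $X_j$ be the set of midpoints created at stage $j$. For $j\ge1$ we have $n_j=K4^j/2$, and (L1) holds at all levels with $s_j=2^{-j}$.

On sortie $\omega$, transporter $k$ crosses the $k$-th branch, choosing label $\omega_j$ at every stage-$j$ fork, and returns. The sortie has length 2. Each site of $X_j$ in that branch is served by all words with a certain prefix of length $j$, so (L2) holds. Condition (L3) holds if $16^{J+1}\le N^{2/3}$. We can therefore take $J\ge c\log N$.

*The lower bound.* Take any route plan on either layout and write $V_p^-=zJ^{1/p}$. By the first inequality in (6), at least $J/2$ levels have $\tau_j\le32z2^j$. For each of them, the second inequality gives
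$$\frac K4\le\sum_{k:\Delta_k\le32z2^j}\frac{\Delta_k}{2^j}.$$
Sum over these levels. Each transporter contributes a geometric series of total at most $64z$. Hence $JK/8\le64zK$, and Lemma 5 yields $V_p^-\ge J[P]_p/8192$.

Since $S_p\le[P]_p$, this bounds $\Gamma_p$ from below. Theorem 3(a) gives the matching upper bounds. ∎

### C. Small Fleets

**Theorem 5.** *Suppose $p(K-1)\ge2$ and $N\ge16K2^{pK}$. There are a planar layout and a road network, each with a $P$-regular schedule, on which every route plan has*
$$V_p^-\ge cK^{-2}N^{1/(pK)}[P]_p .$$
*For each fixed such $K$, both prices are therefore $\Theta(N^{1/(pK)})$.*

*Proof.* Let $J=K+1$ and $g=\lfloor(N/(16K))^{1/(pK)}\rfloor$. Then $g\ge2$ and $g\ge cN^{1/(pK)}$. Put the server at the origin and take
$$X_0=\{(1,0)\},\qquad X_1=\{1/g,2/g,\dots,1\}^2,\qquad X_j=\{(g^j,0)\}\quad(2\le j\le K).$$
Condition (L1) holds with $n_js_j=g^j$. Condition (L3) follows from $N\ge16Kg^{pK}$ and $p(K-1)\ge2$.

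On each sortie, transporter 1 serves $X_0$ and the next row of $X_1$, along an axis-parallel rectangle of perimeter at most 4. Transporter $j\ge2$ shuttles to $X_j$. This gives (L2). The union of these paths is a road network with the same properties.

By (6), for each $j$ any route plan has a tour with RTT in $[g^j/(2K),\tau_j]$. If $\tau_j<g^{j+1}/(2K)$ for all $j$, these $K+1$ intervals are disjoint, which is impossible with $K$ tours. So some level has $\tau_j/g^j\ge g/(2K)$, and $V_p^-\ge g/(32K)$. Combine this with $[P]_p\le16(K+1)$. Theorem 3(b) gives the upper bound. ∎

### D. Training Time

**Corollary 1.** *Take a layout of Theorem 4 or 5 for $p=1$, under the hypotheses of that theorem. Scale it so that its regular schedule has integer event times and every $D_{0i}\ge1$. Then every route plan with integer event times satisfies*
$$\liminf_{\epsilon\to0}\frac{T_\epsilon(\text{route plan})}{T_\epsilon(\text{regular schedule})}\ge c\Lambda .$$
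*Here $\Lambda$ is $\lambda_N$ or $\log N$ for the two layouts of Theorem 4, and $K^{-2}N^{1/K}$ for those of Theorem 5.*

*Proof.* All event times in the constructions are rational, so such a scaling exists. It preserves the lower bounds on $V_1^-/[P]_1$. Apply Theorem 2 to the numerator and Theorem 1 to the denominator. ∎

**Remark 3.** Theorem 3 limits the possible reduction in staleness, which is the quantity that SWS controls. It does not limit the training speed of other algorithms, or of FedEx on arbitrary schedules. The constants in our constructions are not optimized, so the separations are asymptotic. For growing $K$ below $\log_2N$, Theorems 3 and 5 leave a factor $O(K^3)$ open.

## VII. Conclusion

We have determined how far the route objective of FedEx can be improved by giving up fixed tours. For $\log_2N\le K\le N^{1/3}$, the best value of $\mathrm{SWS}/N$ can exceed the best mean-square staleness by a factor of order $(\log N/\log\log N)^2$ in the plane and $\log^2N$ on road networks, and by no more. For fixed $K\ge2$ the corresponding factor is of order $N^{1/K}$. The schedules that attain these gains use ordinary sorties from the server and leave the learning rule unchanged.
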